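\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\OO}{\mathcal O}

\title{\bf A short proof of asymptotic normality for de-biased
precision matrix estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of \citet{JG18}:
the de-biased nodewise square-root Lasso is asymptotically linear and
entrywise normal when the maximum degree of the graph is $o(\sqrt n/\log p)$.
The proof compares the objective function at two points and uses the fact that
de-biasing tolerates a rough estimate of scale. It needs no Karush-Kuhn-Tucker
conditions, no bound on a bias term, no preliminary lower bound on the residuals
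and no oracle inequality from the literature. The same method proves the
companion theorems for the graphical Lasso and its weighted version, and removes
the square root of the degree from their sparsity conditions.
\end{abstract}

\section{Undirected graphical models}

\subsection{Introduction}

In a Gaussian graphical model, two variables are joined by an edge when the
corresponding entry of the precision matrix is non-zero. A confidence interval
for an edge weight is therefore a confidence interval for one entry of an
inverse covariance matrix. Let $X^1,\dots,X^n$ be independent copies of a
centred vector in $\mathbb R^p$, $p\ge2$, with covariance matrix $\Sigma_0$ and
precision matrix $\Theta_0=(\Theta^0_{ij})=\Sigma_0^{-1}$. Let $X$ be the matrix
with these rows, and put
\[
\hat\Sigma:=X^TX/n,\qquad E:=\hat\Sigma-\Sigma_0 .
\]
For fixed $p$, the error of $\hat\Sigma^{-1}$ is $-\Theta_0E\Theta_0$ to first
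order, and the central limit theorem applies to this term. For large $p$, one
looks for an estimator with the same expansion.

The usual starting points are the graphical Lasso \citep{YL07,FHT08,RBLZ08} and
nodewise regression \citep{MB06,SZ13}. Their bias can be corrected by adapting
the ideas developed for linear models by \citet{ZZ14} and \citet{GBRD14}. This
was carried out in \citet{JG15,JG17}. A different construction, based on
regressing pairs of variables, is due to \citet{RSZZ15}.

The chapter \citet{JG18}, cited below as JG, treats both starting points. We
regard its Theorem~6, on the nodewise square-root Lasso, as its main theorem,
since it obtains the expansion under the weakest assumptions. That result is
Theorem~\ref{t:node} below. Its proof rests only on Lemmas~\ref{l:conc}
and~\ref{l:debias}, each of which is proved in a few lines. Theorems~3 and~4
of JG, on the graphical Lasso, are obtained in a stronger form as
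Theorems~\ref{t:plain} and~\ref{t:weighted}. Section~\ref{s:disc} compares the
argument with earlier proofs and identifies the borrowed ideas.

\subsection{De-biasing up to scale}

For a matrix $H$, we write $H_j$ for its $j$-th column and $H^-$ for its
off-diagonal part. The norms $\|H\|_1$, $\|H\|_F$ and $\|H\|_\infty$ are the
entrywise $\ell_1$, $\ell_2$ and supremum norms. For $v\in\mathbb R^p$, put
$\|v\|_n:=(v^T\hat\Sigma v)^{1/2}$. Let
$\hat W:=\mathrm{diag}(\hat\Sigma)^{1/2}$ and
$W_0:=\mathrm{diag}(\Sigma_0)^{1/2}$. The number of non-zero entries of
$\Theta_0^-$ is $s$, and the largest number in one column is $d$. The model
assumptions are those of JG, with $L$ and $K$ independent of $n$.

\begin{cond}[Bounded spectrum]\label{c:eig}
The eigenvalues of $\Theta_0$ lie in $[1/L,L]$.
\end{cond}

\begin{cond}[Sub-Gaussianity]\label{c:sub}
$\mathbb E\exp\{(v^TX^1)^2/K^2\}\le2$ for all unit vectors $v$.
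\end{cond}

The de-biased version of an estimator $\hat\Theta$ and its remainder are defined by
\begin{equation}\label{e:T}
\hat T:=\hat\Theta+\hat\Theta^T-\hat\Theta^T\hat\Sigma\hat\Theta,
\qquad
\hat T-\Theta_0=-\Theta_0E\Theta_0+\rem .
\end{equation}
The first lemma collects the probability theory that we need. Put
\[
\lambda_0:=4LK^2\sqrt{\log p/n},\qquad
\sigma_{ij}^2:=n\,\mathrm{var}\big((\Theta_i^0)^T\hat\Sigma\Theta_j^0\big).
\]

\begin{lemma}\label{l:conc}
Assume Conditions \ref{c:eig} and \ref{c:sub}. If $4\log p\le n$, the event
\[
\mathcal T:=\{\|E\|_\infty\le\lambda_0,\ \|E\Theta_0\|_\infty\le\lambda_0\}
\]
has probability at least $1-4/p^2$. If $\sigma_{ij}$ is bounded away from zero,
then $\sqrt n(\Theta_0E\Theta_0)_{ij}/\sigma_{ij}\rightsquigarrow\mathcal N(0,1)$.
\end{lemma}

Consequently, $\|\rem\|_\infty=o_P(1/\sqrt n)$ implies
\begin{equation}\label{e:an}
\sqrt n(\hat T-\Theta_0)_{ij}/\sigma_{ij}\rightsquigarrow\mathcal N(0,1)
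\quad\text{whenever } 1/\sigma_{ij}=\OO(1).
\end{equation}
Substituting $\hat\Theta=\Theta_0+\Delta$ in \eqref{e:T}, and using
$\hat\Sigma\Theta_0=I+E\Theta_0$, gives the identity
\begin{equation}\label{e:id}
-\rem=\Delta^TE\Theta_0+\Theta_0E\Delta+\Delta^T\hat\Sigma\Delta .
\end{equation}
The last term is a Gram matrix, so we can bound it by the Cauchy-Schwarz
inequality without knowing anything about the bias term
$\hat\Sigma\hat\Theta-I$. The resulting criterion survives a rough rescaling of
the entries. We may therefore check it on a matrix $U$ in which the estimated
scale factors are replaced by the true ones.

\begin{lemma}\label{l:debias}
Assume Condition \ref{c:eig}, and let $m\ge d+1$ and
$\lambda_0\le\lambda\le1/m$. Suppose that $\mathcal T$ occurs and that the
matrices $U$ and $\hat\Theta$ satisfy, for all $i,j$,
\begin{gather}
\|U_j-\Theta^0_j\|_2\le B\sqrt m\,\lambda,\qquad
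\|U_j-\Theta^0_j\|_1\le Bm\lambda,\label{e:rates}\\
|\hat\Theta_{ij}-U_{ij}|\le B\sqrt m\,\lambda\,|U_{ij}|.\label{e:scale}
\end{gather}
Then $\|\rem\|_\infty\le Cm\lambda^2$, where $C$ depends only on $B$ and $L$.
\end{lemma}

In Theorems~\ref{t:plain}--\ref{t:node}, the tuning parameter satisfies
\begin{equation}\label{e:tune}
\lambda\asymp\sqrt{\log p/n},\qquad\lambda\ge A\lambda_0,
\end{equation}
where $A\ge2$ is a sufficiently large constant depending only on $L$. The
statements in JG leave implicit both the size of this constant and the lower
bound on $\sigma_{ij}$ in \eqref{e:an}. Remark~\ref{r:read} shows that neither
requirement can simply be dropped. We keep the regime labels of JG, although
from $p\gg n$ we use only that $p\to\infty$.

\subsection{Graphical Lasso}

For a symmetric matrix $H$, consider the objective
\[
F_H(\Theta):=\tr(H\Theta)-\log\det\Theta+\lambda\|\Theta^-\|_1,
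\qquad\Theta=\Theta^T\succ0 .
\]
The graphical Lasso minimizes $F_{\hat\Sigma}$. The normalized graphical Lasso
$\hat\Theta_{\rm norm}$ minimizes $F_{\hat R}$, where
$\hat R:=\hat W^{-1}\hat\Sigma\hat W^{-1}$. Its target is
$K_0:=W_0\Theta_0W_0$, the inverse of the correlation matrix $R_0$. The
weighted graphical Lasso is
$\hat\Theta_{\rm w}:=\hat W^{-1}\hat\Theta_{\rm norm}\hat W^{-1}$.
Equivalently, it minimizes $F_{\hat\Sigma}$ with the penalty changed to
$\lambda\sum_{i\ne j}\hat W_{ii}\hat W_{jj}|\Theta_{ij}|$.

\subsubsection*{Oracle bounds}

One deterministic statement covers both choices of $H$.

\begin{theorem}\label{t:oracle}
Let $\Omega\succ0$ have largest eigenvalue at most $M$ and at most $s$ non-zero
off-diagonal entries. Put $G:=H-\Omega^{-1}$ and
$r:=(4s\lambda^2+\sum_jG_{jj}^2)^{1/2}$. If $\lambda\ge2\|G^-\|_\infty$ and
$4Mr\le1$, then the minimizer $\hat\Omega$ of $F_H$ satisfies
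\[
\frac{\|\hat\Omega-\Omega\|_F^2}{4M^2}
+\lambda\|\hat\Omega^--\Omega^-\|_1\le4M^2r^2 .
\]
\end{theorem}

The choices $(H,\Omega,M)=(\hat\Sigma,\Theta_0,L)$ and $(\hat R,K_0,L^2)$ give
the oracle inequalities in Theorems~1 and~2 of JG, the second up to a factor
depending on $L$. In the second case $G$ has zero diagonal. This benefit of
working with correlations was observed by \citet{RBLZ08}.

\subsubsection*{Asymptotic normality}

\begin{theorem}[Regime $p\ll n$]\label{t:plain}
Assume Conditions \ref{c:eig}, \ref{c:sub}, the tuning \eqref{e:tune} and
$p+s=o(\sqrt n/\log p)$. For the graphical Lasso, \eqref{e:an} holds and
\[
\|\rem\|_\infty=\OO_P\big((p+s)\lambda^2\big)=o_P(1/\sqrt n).
\]
\end{theorem}

\begin{theorem}[Regime $p\gg n$]\label{t:weighted}
Assume Conditions \ref{c:eig}, \ref{c:sub}, the tuning \eqref{e:tune} and
$s+1=o(\sqrt n/\log p)$. For $\hat\Theta=\hat\Theta_{\rm w}$, \eqref{e:an} holds and
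\[
\|\rem\|_\infty=\OO_P\big((s+1)\lambda^2\big)=o_P(1/\sqrt n).
\]
\end{theorem}

The corresponding conditions in JG involve $(p+s)\sqrt d$ and $s\sqrt d$. For a
graph whose edges form a star, Theorem~\ref{t:weighted} thus needs
$d=o(\sqrt n/\log p)$ in place of $d^{3/2}=o(\sqrt n/\log p)$.

\subsection{Nodewise square-root Lasso}

Regress the $j$-th column of $X$ on the others by the weighted square-root
Lasso \citep{BCW11}, and call the coefficient vector $\hat\gamma_j$. Let
$\hat\Gamma_j\in\mathbb R^p$ have entry $1$ in position $j$ and the entries of
$-\hat\gamma_j$ elsewhere. In other words,
\begin{equation}\label{e:node}
\hat\Gamma_j\in\operatorname*{argmin}_{v:\,v_j=1}\ \|v\|_n+P_j(v),
\qquad P_j(v):=2\lambda\sum_{k\ne j}\hat W_{kk}|v_k| .
\end{equation}
Any minimizer may be used.\footnote{The loss is $\|Xv\|_2/\sqrt n$, as follows
from the joint minimization over $(\gamma,\tau)$ in JG. Their first display of
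the estimator prints the divisor as $n$.} The columns of the nodewise estimator are
\begin{equation}\label{e:col}
\hat\Theta_j:=\hat\Gamma_j/\tilde\tau_j^2,\qquad
\tilde\tau_j^2:=\hat\tau_j^2+\lambda\hat\tau_j\|\hat\gamma_j\|_1,\qquad
\hat\tau_j:=\|\hat\Gamma_j\|_n .
\end{equation}

\begin{theorem}[Regime $p\gg n$]\label{t:node}
Assume Conditions \ref{c:eig}, \ref{c:sub}, the tuning \eqref{e:tune} and
$d+1=o(\sqrt n/\log p)$. The estimator \eqref{e:col} is well defined with
probability tending to one, \eqref{e:an} holds, and
\[
\|\rem\|_\infty=\OO_P\big((d+1)\lambda^2\big)=o_P(1/\sqrt n).
\]
\end{theorem}

\begin{remark}\label{r:read}
Our statements spell out three conventions that are tacit in JG.

(i) We write $d+1$ and $s+1$ to cover the empty graph, for which the remainder
does not vanish. This changes nothing when $d\ge1$.

(ii) Conditions \ref{c:eig} and \ref{c:sub} allow $\sigma_{jj}=0$, as the
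example of independent random signs shows. The lower bound in \eqref{e:an} is
assumption A4 of \citet{JG17}, to which the proofs in JG refer. It is automatic
for Gaussian data, where
$\sigma_{ij}^2=\Theta^0_{ii}\Theta^0_{jj}+(\Theta^0_{ij})^2\ge L^{-2}$.

(iii) A large constant in $\lambda$ is required in Theorems~1 and~2 of JG and in
Lemma~1 of \citet{JG17}. With a small constant, the nodewise estimator need not
exist. Take $X^i\sim\mathcal N(0,I)$, $p=n^3$ and
$\lambda=\frac15\sqrt{\log p/n}$. With probability tending to one,
$\max_k\|X_k\|_2\le2\sqrt n$. If also $\hat\tau_1>0$, then optimality in each
coordinate shows that the normalized residual $z$ satisfies
$|z^TX_k|\le2\lambda\|X_k\|_2\le\frac45\sqrt{\log p}$ for all $k\ne1$. Fix an
$n^{-1/2}$-net of the unit sphere with at most $(3\sqrt n)^n$ points. For large
$n$, one of its points $w$ then has $\max_{k\ne1}|w^TX_k|\le\sqrt{\log p}$. For
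a fixed $w$, this has probability at most $\exp(-p^{2/5})=\exp(-n^{6/5})$. By a
union bound, $\tilde\tau_1=\hat\tau_1=0$ with probability tending to one.
\end{remark}

\subsection{Discussion}\label{s:disc}

The proof of Theorem~6 in JG is a reduction to \citet{JG17} and to oracle
inequalities for the Lasso. The closest earlier counterpart of
Lemma~\ref{l:debias} is Lemma~4 of \citet{JG17}, which requires an
$\ell_1$-rate and a bound on $\|\hat\Sigma\hat\Theta-I\|_\infty$. The
ingredients for the square-root Lasso are written out in \citet{G14}. They are
an oracle inequality under a compatibility condition (Theorem~1.3.2),
two-sided bounds on the residual norm (Lemma~1.4.1), their combination
(Theorem~1.4.2), and a bias bound derived from the Karush-Kuhn-Tucker
conditions (Lemmas~1.5.1 and~2.3.1). One must then verify compatibility and
convert the regression rates into rates for $\hat\Theta_j$, as in
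\citet[Theorem~2.4]{GBRD14}.

In the present proof, the Karush-Kuhn-Tucker conditions, the bias bound and the
preliminary lower bound on the residual norm disappear. The oracle inequality
and the compatibility check reduce to the single inequality \eqref{e:key}, for
one vector. The noise level is handled last, by the triangle inequality. Its
exact definition no longer matters: the same proof applies if $\tilde\tau_j^2$
is replaced by $\hat\tau_j^2$ or by
$\hat\tau_j^2+\hat\tau_jP_j(\hat\Gamma_j)$.

For the graphical Lasso, JG follow \citet{RBLZ08} in using a matrix Taylor
expansion with a Kronecker-product remainder. The resulting bound is local, so
their argument is run once for a convex combination of $\hat\Theta$ and
$\Theta_0$ and again for $\hat\Theta$. \citet{RH23} treat small and large
errors separately. The scalar bound \eqref{e:margin} holds on the whole
positive definite cone and makes these steps unnecessary. The factor $\sqrt d$
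in JG, which also appears in the more general setting of
\citet[Lemma~2.1]{K19}, comes from the column $\ell_1$-norms used to bound
$E\Theta_0$ and the bias term. We bound the former directly and never meet the
latter.

The individual devices are known, and the contribution is the shorter route
through them. Identity \eqref{e:id} rearranges decomposition~(7) of
\citet{JG17}, where $E\Theta_0$ is also controlled directly. Bounding a
second-order remainder by a product of prediction errors is familiar from
semiparametric estimation \citep{CCD18}. The difference-of-squares step for the
square-root loss comes from \citet{BCW11}. The comparison \eqref{e:quad} of
quadratic forms appears in \citet{GB09}. Inequality \eqref{e:margin} is a form
of the self-concordance bound for $-\log\det$ \citep{N04}; see \citet{B10} for
statistical uses of such bounds.

\section{Conclusion}

Both constructions are analysed in the same way. One restores the true scale,
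compares the objective at the estimator with its value at the truth, and
applies \eqref{e:id}. The remainder bounds hold on the single event
$\mathcal T$, with constants depending only on $L$, so they are uniform over
the model. They also hold for any approximate minimizer whose objective value
does not exceed that of the true parameter. We have not revisited the results
of JG on the irrepresentability condition, on de-biased inverse correlation
matrices or on directed graphs.

\section{Proofs}

Condition~\ref{c:eig} gives, for all $j$ and all $m\ge d+1$,
\begin{equation}\label{e:basic}
\Theta^0_{jj},\ (\Sigma_0)_{jj}\in[1/L,L],\qquad
\|\Theta_j^0\|_2\le L,\qquad\|\Theta_j^0\|_1\le L\sqrt m .
\end{equation}
On $\mathcal T$ we have $|v^TEv|\le\lambda_0\|v\|_1^2$ for every $v$, and hence
\begin{equation}\label{e:quad}
\|v\|_2^2/L-\lambda_0\|v\|_1^2\le\|v\|_n^2\le L\|v\|_2^2+\lambda_0\|v\|_1^2 .
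\end{equation}
If $P$ is a weighted $\ell_1$-penalty and $J$ contains all penalized
coordinates at which $\theta$ is non-zero, the triangle inequality gives
\begin{equation}\label{e:tri}
P(\theta)-P(\theta+\delta)\le2P(\delta_J)-P(\delta),
\end{equation}
where $\delta_J$ equals $\delta$ on $J$ and zero elsewhere.

\subsection{Proofs for the de-biasing step}

\begin{proof}[Proof of Lemma \ref{l:conc}]
For unit vectors $u,v$, let $Y:=(u^TX^1)(v^TX^1)/K^2$. The inequality
$|xy|\le(x^2+y^2)/2$, convexity and Condition~\ref{c:sub} give
$\mathbb Ee^{|Y|}\le2$. For $|t|\le1$, the exponential series then yields
\[
\mathbb Ee^{tY}\le1+t\,\mathbb EY+t^2\,\mathbb E(e^{|Y|}-1)
\le e^{t\mathbb EY+t^2}.
\]
By Markov's inequality, $\mathbb P(|u^TEv|>2K^2t)\le2e^{-nt^2}$ for $0<t\le1$.
Take $t=2\sqrt{\log p/n}$ and sum over the $2p^2$ pairs $(e_i,e_j)$ and
$(e_i,\Theta_j^0/\|\Theta_j^0\|_2)$, where the $e_i$ are the coordinate
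vectors. This proves the first claim.

The entry $(\Theta_0E\Theta_0)_{ij}$ is an average of $n$ independent,
identically distributed centred variables with variance $\sigma_{ij}^2$. Their
third absolute moments are bounded, because $\mathbb Ee^{|Y|}\le2$ and the
columns of $\Theta_0$ have length at most $L$. Lyapunov's central limit theorem
gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:debias}]
Here $\lesssim$ hides constants depending on $B$ and $L$. By \eqref{e:basic},
\eqref{e:rates} and $m\lambda\le1$, we have $\|U_j\|_2\lesssim1$ and
$\|U_j\|_1\lesssim\sqrt m$. So by \eqref{e:scale},
$\Delta=\hat\Theta-\Theta_0$ also satisfies
$\|\Delta_j\|_2\lesssim\sqrt m\lambda$ and $\|\Delta_j\|_1\lesssim m\lambda$.
By \eqref{e:quad},
$\|\Delta_j\|_n^2\lesssim m\lambda^2+m^2\lambda^3\lesssim m\lambda^2$.
Now \eqref{e:id} gives
\[
|\rem_{ij}|\le\lambda_0\|\Delta_i\|_1+\lambda_0\|\Delta_j\|_1
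+\|\Delta_i\|_n\|\Delta_j\|_n\lesssim m\lambda^2 .\qedhere
\]
\end{proof}

\paragraph{Reduction to Lemma \ref{l:debias}.}
In Theorems~\ref{t:plain}, \ref{t:weighted} and~\ref{t:node}, take $m=p+s$,
$m=s+1$ and $m=d+1$, respectively. In each case $m\ge d+1$, $m\lambda\to0$ and
$m\lambda^2=o(1/\sqrt n)$. When $p\to\infty$, Lemma~\ref{l:conc} gives
$\mathbb P(\mathcal T)\to1$, so it suffices to find, on $\mathcal T$, a matrix
$U$ satisfying \eqref{e:rates} and \eqref{e:scale}.

In doing so we assume that $m\lambda$ is below a small constant depending only
on $L$. The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$
and $\OO(\cdot)$, depend only on $L$. In particular they do not depend on $A$
or on the indices. On $\mathcal T$,
\begin{equation}\label{e:W}
\hat W_{kk}=(1+\OO(\lambda_0))\,(W_0)_{kk}\asymp1\qquad\text{for all }k.
\end{equation}

\subsection{Proofs for the graphical Lasso}

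\begin{proof}[Proof of Theorem \ref{t:oracle}]
Let $\hat\Omega\succ0$ be any matrix with $F_H(\hat\Omega)\le F_H(\Omega)$. Put
$\Delta:=\hat\Omega-\Omega$ and $x:=\|\Delta\|_F$. The eigenvalues $\mu_k$ of
$\Omega^{-1/2}\Delta\Omega^{-1/2}$ exceed $-1$, and $\|\mu\|_2\ge x/M$. Hence
\begin{align}
\mathcal E&:=\tr(\Omega^{-1}\Delta)-\log\det\hat\Omega+\log\det\Omega
=\sum_k\{\mu_k-\log(1+\mu_k)\}\nonumber\\
&\phantom{:}=\sum_k\int_0^{\mu_k}\frac{t\,dt}{1+t}
\ \ge\ \frac{\|\mu\|_2^2}{2(1+\|\mu\|_2)}
\ \ge\ \frac{x^2}{2M(M+x)} .\label{e:margin}
\end{align}
Let $S$ be the support of $\Omega^-$. The comparison of objective values and
\eqref{e:tri} give
\begin{equation}\label{e:comp}
\mathcal E+\tr(G\Delta)\le2\lambda\|\Delta_S\|_1-\lambda\|\Delta^-\|_1 .
\end{equation}
Using $\|G^-\|_\infty\le\lambda/2$ and then the Cauchy-Schwarz inequality, we get
\[
\frac{x^2}{2M(M+x)}+\frac\lambda2\|\Delta^-\|_1
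\le2\lambda\|\Delta_S\|_1+\sum_j|G_{jj}\Delta_{jj}|\le rx .
\]
Thus $x\le2Mr(M+x)\le(M+x)/2$, that is, $x\le M$. The first term on the left is
therefore at least $x^2/(4M^2)$, and the claim follows from
$rx\le x^2/(8M^2)+2M^2r^2$. We have also shown that the sublevel set
$\{F_H\le F_H(\Omega)\}$ is bounded. Since $F_H$ tends to infinity at the
boundary of the cone, the minimum is attained.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:plain} and \ref{t:weighted}]
Work on $\mathcal T$. For Theorem~\ref{t:plain}, take
$(H,\Omega,M)=(\hat\Sigma,\Theta_0,L)$, so that $\|G\|_\infty\le\lambda_0$. For
Theorem~\ref{t:weighted}, take $(H,\Omega,M)=(\hat R,K_0,L^2)$. Then
$G=\hat R-R_0$ has zero diagonal, and $\|G\|_\infty\lesssim\lambda_0$ by
\eqref{e:W}. In both cases, for large $A$, we have $\|G\|_\infty\le\lambda/2$
and $r\le2\sqrt m\lambda\le1/(4M)$. Theorem~\ref{t:oracle} gives
$\|\hat\Omega-\Omega\|_F\lesssim\sqrt m\lambda$ and
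\[
\|\hat\Omega_j-\Omega_j\|_1
\le\|\hat\Omega-\Omega\|_F+\|\hat\Omega^--\Omega^-\|_1\lesssim m\lambda .
\]
In the first case, take $U=\hat\Omega=\hat\Theta$. In the second, take
$U=W_0^{-1}\hat\Omega W_0^{-1}$, which satisfies \eqref{e:rates} by
\eqref{e:basic}. By \eqref{e:W},
$(\hat\Theta_{\rm w})_{ij}=(1+\OO(\lambda))U_{ij}$, which gives \eqref{e:scale}.

Theorem~\ref{t:plain} does not assume $p\to\infty$. By passing to subsequences,
it remains to treat bounded $p$. In that case \eqref{e:comp} gives
$\mathcal E\le(\|E\|_F+p\lambda)x=\OO_P(n^{-1/2})\,x$. Hence
$x=\OO_P(n^{-1/2})$ by \eqref{e:margin}, and $\|\rem\|_\infty=\OO_P(1/n)$ by
\eqref{e:id}.
\end{proof}

\subsection{Proof for the nodewise square-root Lasso}

\begin{proof}[Proof of Theorem \ref{t:node}]
Work on $\mathcal T$, and let $U$ have columns
$U_j:=\Theta_{jj}^0\hat\Gamma_j$. Fix $j$ and abbreviate
\[
\theta:=\Theta_j^0,\quad u:=U_j,\quad\delta:=u-\theta,\quad
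a:=\|\theta\|_n,\quad b:=\|u\|_n .
\]
The support $J$ of $\theta$ has at most $m=d+1$ elements. Since $\delta_j=0$
and $\hat\Sigma\theta=e_j+E\theta$, with $\|E\theta\|_\infty\le\lambda_0$,
\begin{equation}\label{e:ab}
a^2=\theta_j+\theta^TE\theta=\theta_j+\OO(\sqrt m\lambda),\qquad
b^2-a^2=\|\delta\|_n^2+2\delta^TE\theta .
\end{equation}

\emph{Verification of \eqref{e:rates}.}
The objective in \eqref{e:node} is positively homogeneous and
$\theta/\theta_j$ is feasible, so
\[
b-a\le P_j(\theta)-P_j(u).
\]
As $a\asymp1$ and $P_j(\theta)\lesssim\sqrt m\lambda\le1$, this gives
$a+b\asymp1$. Multiply the inequality by $a+b$, and use \eqref{e:ab},
\eqref{e:tri}, \eqref{e:W} and $\delta_j=0$:
\[
\|\delta\|_n^2-2\lambda_0\|\delta\|_1
\le(a+b)\{2P_j(\delta_J)-P_j(\delta)\}
\le C\sqrt m\,\lambda\|\delta\|_2-2c\lambda\|\delta\|_1 .
\]
For $A\ge2/c$, we obtain
\begin{equation}\label{e:key}
\|\delta\|_n^2+c\lambda\|\delta\|_1\le C\sqrt m\,\lambda\|\delta\|_2 .
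\end{equation}
In particular $\|\delta\|_1\lesssim\sqrt m\|\delta\|_2$. Since $m\lambda$ is
small, \eqref{e:quad} then gives $\|\delta\|_n^2\ge\|\delta\|_2^2/(2L)$.
Inserting this in \eqref{e:key} yields, in turn,
\[
\|\delta\|_2\lesssim\sqrt m\,\lambda,\qquad
\|\delta\|_1\lesssim m\lambda,\qquad
\|\delta\|_n\lesssim\sqrt m\,\lambda .
\]

\emph{Verification of \eqref{e:scale}.}
We have $\theta_j\hat\tau_j=b$, $|b-a|\le\|\delta\|_n$ and
$\theta_j\|\hat\gamma_j\|_1\le\|u\|_1\lesssim\sqrt m$. Therefore, by \eqref{e:ab},
\[
\theta_j^2\tilde\tau_j^2=b^2+\lambda b\,\theta_j\|\hat\gamma_j\|_1
=\theta_j+\OO(\sqrt m\lambda).
\]
Hence $\tilde\tau_j^2>0$ and
$\hat\Theta_j=u/(\theta_j\tilde\tau_j^2)=(1+\OO(\sqrt m\lambda))\,U_j$.
Lemma~\ref{l:debias} completes the proof.
\end{proof}

\end{document}
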